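# The Computational Cost of Long-Term Fairness in Restless Bandits with Identical Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In restless multi-armed bandits with long-term fairness constraints (RMAB-F), every arm must receive a prescribed minimum fraction of activations, which we call its quota. The difficulty of this problem is usually attributed to the underlying restless bandit. We ask how much of it is caused by fairness itself. To this end we study $N$ copies of one fixed arm, for which the problem without quotas is solvable in polynomial time. We show that with $d$ distinct quota values the time complexity is $N^{\Theta(d)}$ for fixed $d$. With unrestricted quotas the problem is EXPTIME-complete and has complexity $2^{\Theta(N)}$. These lower bounds need no complexity assumption. They hold with one activation per epoch, with quotas that reserve an arbitrarily small fixed fraction of the budget, and after a perturbation that makes the arm unichain. Approximation to inverse-polynomial accuracy is PSPACE-hard, which also limits the regret of efficient online algorithms. In contrast, constant relative accuracy is achievable in quasi-polynomial time when the quotas are polynomially bounded away from 0 and 1.

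## 1 Introduction

A restless multi-armed bandit (RMAB; Whittle 1988) consists of $N$ Markov decision processes, called arms, of which a decision maker (DM) may activate at most $B$ in each epoch. A reward-maximizing DM may neglect some arms entirely. Wang, Xiong and Li (2024) therefore introduced RMAB-F, in which arm $n$ must be active for at least a fraction $\eta_n$ of the time in the long run. The quotas are individual. In their healthcare experiment, for instance, patients with nearly the same dynamics receive randomly drawn quotas.

However, the effect of these quotas on the complexity of planning is not understood. Wang, Xiong and Li regard the optimal fair policy as intractable, citing the PSPACE-hardness theorem of Papadimitriou and Tsitsiklis (1999). That theorem does not involve fairness. Its instances are hard because the arms are large and differ from one another. Can fairness make an *easy* restless bandit hard?

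Identical arms are the natural test case. Without quotas, the DM only needs to know how many arms occupy each state, so the problem is polynomial in $N$. Existing results suggest that fairness adds little. Tu et al. (2024) show that, for identical arms, concave symmetric fairness objectives reduce to ordinary reward maximization. Quotas, for their part, add only $N$ linear constraints, and their feasibility is decided by checking $\sum_n\eta_n\le B$.

We show that quotas nevertheless move the problem from P to EXPTIME-complete, and we determine how the complexity grows with the number of distinct quotas. The reason is that unequal quotas give anonymous arms names. We construct one finite arm for which near-optimal control repeatedly ranks the $N$ copies. The quotas force almost all of these rankings to agree, apart from ties. The arms can then serve as the tape of a computer, whose input is the pattern of ties among the quotas. To our knowledge, these are the first hardness results for restless bandits in which the arm is fixed and the instance is encoded in the fairness requirements.

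## 2 Model and Problem Formulation

### 2.1 Restless Multi-Armed Bandits with Identical Arms

An arm $\mathcal A$ has $S$ states, actions $\{0,1\}$, a rational transition kernel and rational rewards $r(s,a)\in[0,1]$, with $r(s,0)=0$. There are $N$ copies of $\mathcal A$, all starting in the same state. At epoch $t$ the DM observes all states and chooses actions with $\sum_n a_n(t)\le B$. Arm $n$ earns $r_n(t)$, and the arms then move independently. Policies may be randomized and depend on the history.

### 2.2 RMAB with Long-Term Fairness Constraints

Let $\eta\in(0,1)^N$ satisfy $\sum_n\eta_n\le B$. A policy is *fair* if

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T a_n(t)\ge\eta_n\qquad\text{for all }n.$$

The value $V(\eta)$ is the supremum of $\liminf_T\frac1T\mathbb E\sum_{t\le T}\sum_n r_n(t)$ over fair policies. We write $V(0)$ for the value without quotas, and $d$ for the number of distinct entries of $\eta$.

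For a fixed arm $\mathcal A$, the problem **Fair-Value**$(\mathcal A)$ is as follows: given $B$, a list of rational quotas and a rational threshold, decide whether $V(\eta)$ is at least the threshold. Running times refer to multitape Turing machines, which are deterministic unless stated otherwise.

Wang, Xiong and Li assume that the arms are unichain and mix geometrically. To cover this setting, let $\mathcal A_\varepsilon$ be the arm that is *reset* to its initial state with probability $\varepsilon$ after each transition. For $\varepsilon>0$ it is unichain and aperiodic under every stationary policy, and is within $(1-\varepsilon)^t$ of stationarity after $t$ steps. The *unichain version* of Fair-Value$(\mathcal A)$ uses $\mathcal A_\varepsilon$, with $\varepsilon>0$ given in the input.

### 2.3 Online Settings

Over a horizon $T$, the reward regret and the fairness violation regrets are

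$$\Delta_T^R=TV(\eta)-\mathbb E\sum_{t\le T}\sum_n r_n(t),\qquad \Delta_T^{n,F}=T\eta_n-\mathbb E\sum_{t\le T}a_n(t).$$

Our online lower bound applies even if the DM is told the model.

## 3 Count-LP and Complexity Analysis

We first describe an algorithm whose exponent is linear in $d$. We then show that this dependence is necessary.

### 3.1 The Count-LP Algorithm

**Planning.** Group the arms by quota. Form the Markov decision process (MDP) that records how many arms of each group occupy each state. Solve its linear program (LP), requiring each group to receive the sum of its quotas.

**Policy execution.** Relabel the arms uniformly at random within each group, and follow the resulting policy.

**Theorem 1.** *Consider $N$ identical arms with $S$ states and any budget $B$. Up to a factor polynomial in the input length, the following bounds hold.*

*(a) $V(\eta)$ can be computed exactly in time $(1+N/d)^{O(Sd)}$, and $V(0)$ in time $(1+N)^{O(S)}$.*

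*(b) Let $\kappa$ be the ratio of the largest to the smallest of the numbers $\eta_n/(1-\eta_n)$. For $\delta\in(0,1)$, a number in $[V(\eta)/(1+\delta),V(\eta)]$ can be computed in time $(1+N)^{O(S(1+\delta^{-1}\log\kappa))}$.*

**Remark 1.** Count aggregation and symmetrization are standard (Gast, Gaujal and Yan 2024; Tu et al. 2024). We include Theorem 1 as the benchmark for the lower bounds, which are the main contribution.

### 3.2 Complexity Analysis of RMAB-F

Fix any $\lambda>0$. Each lower bound below already holds for instances of length $O(N^2)$ with

$$B=1\qquad\text{and}\qquad\sum_n\eta_n\le\lambda .$$

In each theorem the arm $\mathcal A$ depends only on $\lambda$. Its transition probabilities lie in $\{0,\frac12,1\}$ and its rewards in $\{0,\frac78,1\}$.

**Theorem 2.** *There are an arm $\mathcal A$ and a constant $c>0$ such that Fair-Value$(\mathcal A)$ is EXPTIME-complete and cannot be solved in time $O(2^{cN})$. The same holds for the unichain version. For $\mathcal A$ itself, it is also EXPTIME-complete to decide whether fairness is free, that is, whether $V(\eta)=V(0)$.*

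**Theorem 3.** *There are an arm $\mathcal A$ and a constant $d_0$ such that, for every fixed $d\ge d_0$, the instances of Fair-Value$(\mathcal A)$ with at most $d$ distinct quotas cannot be solved in time $O(N^{d/4})$. The same holds for the unichain version.*

**Theorem 4.** *There is an arm $\mathcal A$ such that the following hold for $N$ copies of $\mathcal A_\varepsilon$ with $\varepsilon=N^{-12}$.*

*(a) Approximating $V(\eta)$ within additive error $N^{-9}$ is PSPACE-hard.*

*(b) Suppose a randomized online algorithm runs in time $\mathrm{poly}(N,T)$ and keeps $\Delta_T^R$ and every $\Delta_T^{n,F}$ below $\mathrm{poly}(N)\,T^{1-\beta}$, for some fixed $\beta>0$. Then $\mathrm{PSPACE}=\mathrm{BPP}$.*

Theorems 2 and 3 match Theorem 1(a) up to constant factors in the exponent. In particular, no algorithm runs in time $f(d)\,\mathrm{poly}(N)$, for any function $f$. The instances of Theorem 4 have $\kappa=\mathrm{poly}(N)$, so Theorem 1(b) approximates them to any constant accuracy in quasi-polynomial time.

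Wang, Xiong and Li measure regret against an index policy in place of the optimum. Theorem 4(b) shows that some such weakening is needed for efficient algorithms unless PSPACE = BPP. This is so even for identical arms of constant size and polynomial mixing time.

Two limitations should be noted. The number of states of our arms is a large constant, which we have not optimized. Also, the mixing time in the unichain instances grows with $N$: exponentially in Theorems 2 and 3, and polynomially in Theorem 4.

### 3.3 Proof Sketch of Theorems 2–4

We introduce a one-player game, show that RMAB-F simulates it, and then use the game to perform computations. Complete proofs are in the appendix.

**Programs.** A *program* $\Pi$ is a finite automaton that sweeps repeatedly over $N$ cells. It has a finite set of controls, one of which is initial, and a finite alphabet containing a blank. The cells $1,\dots,N$ are partitioned into consecutive intervals $I_0,\dots,I_{d-1}$, called *blocks*. Let $b(n)$ be the index of the block containing $n$.

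A *pass* has steps $j=1,\dots,N$. In step $j$:

1. The player names a cell of $I_{b(j)}$ that has not yet been visited in this pass.
2. A fair coin is tossed.
3. The player chooses a permitted pair consisting of a new control and a new symbol for that cell. If no pair is permitted, she is *stuck*.

The permitted pairs depend only on the control, the cell's symbol, the coin and whether $j=N$. Thus the blocks are visited in a fixed order, and the player chooses the order within each block.

The game is *safe* if some strategy, started from the initial control and blank cells, is never stuck. It is *$(R,p)$-doomed* if, from every control and every content of the cells, every strategy is stuck within $R$ passes with probability at least $p$.

**Quotas.** Appendix C builds an arm $\mathcal A(\Pi)$ and an integer $K\ge4$, both depending only on $\Pi$. For $N\ge3$, an integer $R\ge1$ and $p\in(0,1]$, put

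$$M=\frac{N(N+3)}2,\qquad L=KM,\qquad v=1-\frac1{8L},\qquad g=\frac{p}{16KN^7(R+2)}.$$

Choose $0\le\varepsilon\le g/(8LN)$, and let $\zeta=2LN\varepsilon\le g/4$. Define

$$\alpha_n=\frac1{M|I_{b(n)}|}\sum_{j\in I_{b(n)}}(j+1),\qquad 
\eta_n=\begin{cases}1/M,&n\in I_0,\\(1-\zeta)\alpha_n,&n\notin I_0.\end{cases}\tag{1}$$

Then $\sum_n\alpha_n=1$, and $\eta_n\le(1-\zeta)\alpha_n$ for all $n$. There are at most $d$ distinct quotas. The next two lemmas concern $N$ copies of $\mathcal A(\Pi)_\varepsilon$ with these quotas and $B=1$.

**Lemma 1.** *If the game is safe, then $V(\eta)\ge(1-\zeta)v\ge v-g/4$.*

*Proof Sketch:* The DM plays each pass as a round of $L$ activations, and restarts after every reset.

**Lemma 2.** *If the game is $(R,p)$-doomed, then every policy satisfies, for every $T$,*

$$\mathbb E\sum_{t\le T}\sum_n r_n(t)\le T\Big(v-\frac{3g}4\Big)+\max_n\big(\Delta_T^{n,F}\big)^++N+2 .$$

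*In particular, $V(\eta)\le v-3g/4$.*

*Proof Sketch:* A reward close to $v$ forces almost all epochs to belong to rounds. A round orders the arms and activates the $j$-th of them $K(j+1)$ times. The quotas force almost all of these orders to respect the blocks. The DM is then playing the game, and she pays whenever she is stuck.

It remains to program the game. Fix an efficiently readable prefix-free encoding of Turing machines in which every code begins with 1. Let

$$\mathcal L=\{y:\ y\text{ does not begin with the code of a machine that accepts }y\text{ within }2^{|y|}\text{ steps}\}.$$

**Lemma 3.** *Fix an integer $J\ge4$. There is a constant $C$ such that each row below is realized by a single program, in the following sense. From the input one can compute, in time $\mathrm{poly}(N)$, a partition with $|I_0|=(1-1/J)N$. The game is safe if the answer is yes, and $(R,p)$-doomed otherwise.*

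| | Input | Question | Size | $R$ | $p$ |
|---|---|---|---|---|---|
| (i) | $y\in\{0,1\}^\nu$ | Is $y\in\mathcal L$? | $N=3J\nu$ | $2^{CN}$ | $2^{-CN}$ |
| (ii) | $k\ge1$, $w\in\{0,1\}^\ell$ | Is $w0^{(k-1)\ell}\in\mathcal L$? | $N=O(k2^\ell)$, $d=3k+3$ | $2^{CN}$ | $2^{-CN}$ |
| (iii) | A quantified Boolean formula | Is it true? | $N$ polynomial in its length | $3N$ | $1/2$ |

*Proof Sketch:* The player can show that two cells share a block by exchanging their order between passes. This lets the program read the partition. It then runs the verifier of an interactive proof, with the player as prover. Restarts prevent the player from remaining in a corrupted configuration.

## References

- Angluin, D.; Aspnes, J.; Diamadi, Z.; Fischer, M.; Peralta, R. 2006. Computation in networks of passively mobile finite-state sensors. *Distributed Computing* 18(4).
- Gast, N.; Gaujal, B.; Yan, C. 2024. Reoptimization nearly solves weakly coupled Markov decision processes. Preprint.
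- Goldwasser, S.; Kalai, Y. T.; Rothblum, G. N. 2015. Delegating computation: Interactive proofs for muggles. *J. ACM* 62(4).
- Guerraoui, R.; Ruppert, E. 2009. Names trump malice: Tiny mobile agents can tolerate Byzantine failures. *ICALP*.
- Herlihy, C.; Prins, A.; Srinivasan, A.; Dickerson, J. 2023. Planning to fairly allocate: Probabilistic fairness in the restless bandit setting. *KDD*.
- Hong, Y.; Xie, Q.; Chen, Y.; Wang, W. 2024. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.
- Hong, Y.; Zhang, X.; Xie, Q.; Chen, Y.; Wang, W. 2026. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.
- Hordijk, A.; Kallenberg, L. C. M. 1984. Constrained undiscounted stochastic dynamic programming. *Math. Oper. Res.* 9(2).
- Li, D.; Varakantham, P. 2022. Efficient resource allocation with fairness constraints in restless multi-armed bandits. *UAI*.
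- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Papadimitriou, C. H.; Tsitsiklis, J. N. 1999. The complexity of optimal queuing network control. *Math. Oper. Res.* 24(2).
- Shamir, A. 1992. IP = PSPACE. *J. ACM* 39(4).
- Tu, X.; Adulyasak, Y.; Akbarzadeh, N.; Delage, E. 2024. Fair resource allocation in weakly coupled Markov decision processes. arXiv:2411.09804.
- Wang, S.; Xiong, G.; Li, J. 2024. Online restless multi-armed bandits with long-term fairness constraints. *AAAI*. arXiv:2312.10303.
- Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A.
- Witter, R. T.; Hellerstein, L. 2024. Minimizing cost rather than maximizing reward in restless multi-armed bandits. arXiv:2409.03071.
- Zamir, N.; Hou, I-H. 2026. Restless bandits with individual penalty constraints: Near-optimal indices and deep reinforcement learning. arXiv:2604.04101.

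## Appendix A. Related Work

**Complexity of RMAB.** The closest earlier result is that of Papadimitriou and Tsitsiklis (1999). The idea of using arms as tape cells that communicate through the budget is theirs, and Witter and Hellerstein (2024) adapt it to cost minimization. These reductions describe the computation in the arms' kernels. For a fixed arm without quotas, Theorem 1 rules out EXPTIME-hardness. We obtain both the positions of the cells and the input from the quotas.

Near-optimality results such as Hong et al. (2024, 2026) concern budgets proportional to $N$ and require regularity conditions. They do not cover our instances.

**Fair RMAB.** Li and Varakantham (2022) impose fairness over time windows, and Herlihy et al. (2023) bound activation probabilities. Zamir and Hou (2026) give an index policy for general individual constraints and analyze it in a fluid limit. The reduction of Tu et al. (2024) concerns discounted rewards and objectives that are symmetric in the arms. It is the analogue of our case $d=1$.

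**Anonymous computation.** Unique identifiers are known to increase the power of finite-state agents greatly (Guerraoui and Ruppert 2009). Those agents store and compare identifiers, which our arms cannot do. Here the order of the arms is enforced only through long-run frequencies. We also use the representation of counters by populations (Angluin et al. 2006) and standard counter arithmetic (Minsky 1967).

## Appendix B. Proof of Theorem 1

We use the following result of Hordijk and Kallenberg (1984). Consider a finite MDP with kernel $P$ and initial law $\mu$. The limit points of its expected state–action frequencies, over all policies, are exactly the vectors $x\ge0$ for which some $x'\ge0$ satisfies, at every state $s$,

$$\sum_a x(s,a)=\sum_{s',a}x(s',a)P(s|s',a),$$

$$\sum_a\big(x(s,a)+x'(s,a)\big)=\mu(s)+\sum_{s',a}x'(s',a)P(s|s',a).$$

Moreover, each such $x$ is the limit under some policy.

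**Part (a).** A fair policy gives each group at least the sum of its quotas. Conversely, a policy with this property becomes fair after a uniformly random relabeling within groups, and its reward is unchanged. We may therefore use the $d$ group constraints.

These constraints, the reward and the law of the next counts depend only on how many arms of each group are in each state and take each action. For group sizes $N_1,\dots,N_d$, the number of such count vectors is at most

$$\prod_i(N_i+1)^{2S}\le(1+N/d)^{2Sd}.$$

The transition probabilities are computed by adding one arm at a time.

Every limit point of a feasible policy satisfies the group constraints, and its reward is at least that of the policy. Hence $V(\eta)$ is the value of the LP above with the group constraints added. For $V(0)$, use one group and no quota constraint.

**Part (b).** Divide the arms into $O(1+\delta^{-1}\log\kappa)$ groups within which the odds $\eta_n/(1-\eta_n)$ differ by a factor of at most $1+\delta$. Within a group, the numbers $\eta_n$ then differ by at most this factor, and so do the numbers $1-\eta_n$. Let $\bar\eta$ replace each quota by its group average. Random relabeling gives $V(\bar\eta)\ge V(\eta)$.

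Put $\theta=1/(1+\delta)$. We have $\theta\bar\eta_n\le\eta_n$ and $\theta(1-\bar\eta_n)\le1-\eta_n$. So the vector $z=(\eta-\theta\bar\eta)/(1-\theta)$ lies in $[0,1]^N$ and has sum at most $B$. It is therefore the vector of inclusion probabilities of a random set of at most $B$ arms.

With probability $\theta$, follow an optimal policy for $\bar\eta$. Otherwise activate an independent copy of this random set in every epoch. This policy is fair for $\eta$, so

$$\theta V(\eta)\le\theta V(\bar\eta)\le V(\eta).$$

Compute $\theta V(\bar\eta)$ by part (a). ∎

## Appendix C. The Arm $\mathcal A(\Pi)$

We first describe a system of moves on the arms. We then implement each move by a pattern of activations.

### C.1 Moves and Rounds

By enlarging the control set, we may assume that the new control of $\Pi$ determines the symbol just written.

Each arm carries a *label* $\gamma=(i,\sigma)$, where $i\in\{0,1,\mathrm{out}\}$ and $\sigma$ is a symbol. There is also a *global control* $q=(e,h)$, where $e\in\{\mathrm{open},0,1\}$ and $h$ is a control of $\Pi$. A *move* selects one arm, tosses a coin and applies one of the following rules, in which $i\in\{0,1\}$.

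| Move | Global control | Label of the arm |
|---|---|---|
| open | $(\mathrm{open},h)\to(\mathrm{open},h)$ or $(0,h)$ | $(\mathrm{out},\sigma)\to(0,\sigma)$ |
| flip | $(i,h)\to(i,h)$ | $(i,\sigma)\to(1-i,\sigma)$ |
| retire | $(i,h)\to(1-i,h')$ | $(i,\sigma)\to(\mathrm{out},\sigma')$ |
| close | $(i,h)\to(\mathrm{open},h')$ | $(i,\sigma)\to(\mathrm{out},\sigma')$ |

In a retire move, $\Pi$ must permit $(h',\sigma')$ at a step $j<N$, given $h$, $\sigma$ and the coin. In a close move, it must permit the pair at step $N$. The old and new global controls and the old label determine the type of the move and the new label.

A *play* is a sequence of moves, starting from any global control and any labels. A *round* is a play of $M$ moves whose last move is its only close move.

**Lemma 4.** *A play with no close move before its last move has at most $M$ moves. In a round, the arms can be ordered as $n_1,\dots,n_N$ so that $n_j$ moves exactly $j+1$ times. The retire and close moves are made by $n_1,\dots,n_N$ in this order, at positions in the round that depend only on $N$.*

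*Proof.* The open moves come first, and each arm makes at most one. Divide the remaining moves into *stages*, cutting after each retire move. Within a stage, an arm that has moved cannot move again, because its label no longer matches the global control. A retired arm does not return. Hence stage $j$ has at most $N-j+1$ moves, and the play has at most $N+N(N+1)/2=M$ moves.

In a round, all these bounds are attained. Let $n_j$ be the arm that ends stage $j$. It moves once in the opening and once in each of stages $1,\dots,j$. ∎

Call a round *sorted* if $b(n_j)=b(j)$ for all $j$. Open and flip moves do not change $h$ or $\sigma$. A sorted round therefore performs one pass of $\Pi$, with the arms as cells.

### C.2 Tiles

Number the global controls $1,\dots,Q$, and set $K=2Q+2$. For global controls $q$ and $q'$, the *tile* $u(q,q')$ is the action word

$$u(q,q')=1^q\,0\,1^{K-1-q}\,0^{q'}\,1 .$$

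A tile has $K$ ones and length at most $3K/2$. Its middle run of ones, called its *body*, has length at least $Q+1$. No tile has more than $Q$ consecutive zeros, and no tile is a proper prefix of another.

Suppose another arm starts $u(q',q'')$ exactly $K$ epochs after $u(q,q')$ starts. Then exactly one of the two arms is active in each epoch of their overlap. This is how the global control is passed on. It is stored nowhere else.

The arm $\mathcal A(\Pi)$ has three kinds of states.

- **Resting, with label $\gamma$.** If passive, the arm stays. If active, it starts a tile and moves to the working state $(\gamma,0,1)$.
- **Working, $(\gamma,\xi,u)$.** Here $\xi$ is a bit and $u$ is a nonempty proper prefix of a tile. Under action $a$ there are three cases.
  - If $ua$ is a proper prefix of a tile, then $u$ becomes $ua$. If $a$ is the first zero of this word, $\xi$ is replaced by a fair coin.
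  - If $ua=u(q,q')$, and a move from $q$ to $q'$ is allowed with label $\gamma$ and coin $\xi$, then the tile is *completed*. The arm rests with its new label.
  - Otherwise the arm *breaks*.
- **Broken.** If passive, the arm stays. If active, it moves to the initial state.

The initial state is resting with label $(\mathrm{out},\mathrm{blank})$. An activation earns $0$ if the arm is broken, $7/8$ if it completes a close move, and $1$ otherwise.

Call an epoch a *fault* if its reward is zero, some arm breaks, or some arm is reset. A tile is *whole* in an interval if it is started and completed there.

**Lemma 5.** *Suppose an interval has no fault and contains $m$ whole tiles. Then these tiles start exactly $K$ epochs apart and form a play. The interval has at most $K(m+3)$ epochs.*

*Proof.* In each epoch of the interval exactly one arm is active, and it is not broken. Let a whole tile $u(q,q')$ start at time $t$. During its body, all other arms are passive for at least $Q+1$ epochs. None of them can be working when the body begins, since it would break.

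It follows that all earlier tiles have finished by then, and that no tile starts at $t+1,\dots,t+K-1$. At $t+K$ the arm is passive, so another arm starts a tile. Suppose this next tile is $u(\tilde q,q'')$. It must be passive at its offset $q'$, when the first tile makes its last activation. Its only zero at an offset of at most $Q$ is at offset $\tilde q$. Hence $\tilde q=q'$. Resting arms keep their labels, so the whole tiles form a play.

Tiles begun before the interval finish within its first $3K/2-1$ epochs. So a tile starts within the first $3K/2$ epochs, if the interval is that long. A tile that starts with $3K/2$ epochs remaining is whole. These two facts give the bound on the length. ∎

## Appendix D. Proofs of Lemmas 1 and 2

Throughout, we use $9\le3N\le M\le N^2$. Let $W$ be the number of resets up to time $T$, so that $\mathbb EW=N\varepsilon T$.

### D.1 Proof of Lemma 1

Fix a strategy that is never stuck. The DM plays each of its passes as a sorted round. She first opens all arms. In stage $j$, she flips every remaining arm except the cell $n_j$ named by the strategy. She then retires $n_j$, or closes with it if $j=N$.

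Consecutive moves can be assigned to different arms. This needs attention only at the first open move and the first flip of a round, where $N\ge3$ leaves a choice. The DM starts the corresponding tiles $K$ epochs apart. The tiles do not collide, and each coin is known before the next tile starts.

Whenever a reset changes the outcome of a transition, she performs the following procedure, beginning it again if another such reset occurs.

1. Idle for $K$ epochs, which breaks every working arm.
2. Activate each resting arm once, and idle for $K$ more epochs. All arms are now broken.
3. Activate each arm once, and start the game afresh.

The procedure takes at most $2K+2N$ epochs. The first $i$ rounds of a fresh game are completed within $iL+K$ epochs. Since $3K+2N\le L$, an uninterrupted stretch of $t$ epochs contains at least $t/L-2$ complete rounds. The expected number of complete rounds up to time $T$ is therefore at least

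$$T/L-2(\mathbb EW+1)=(1-\zeta)T/L-2.$$

Each round earns $L-\frac18=Lv$ and gives each block $I$ exactly $L\sum_{n\in I}\alpha_n$ activations. After a random relabeling within blocks, arm $n$ has long-run activation rate at least $(1-\zeta)\alpha_n\ge\eta_n$. The long-run reward is at least $(1-\zeta)v$. ∎

### D.2 Proof of Lemma 2

**Decomposition.** Fix a trajectory up to time $T$, and let $F$ be its number of faults. The other epochs form at most $F+1$ maximal intervals. In each, cut the play given by Lemma 5 after every close move. By Lemma 4, every resulting piece has at most $M$ moves. Let

- $G$ be the number of pieces that are rounds;
- $U$ be the number of these rounds that are not sorted;
- $D$ be the number of *short* pieces, which end with a close move but have fewer than $M$ moves.

At most $F+1$ pieces do not end with a close move. By Lemma 5 and $1+3K\le L$,

$$T\le F+K\big[MG+(M-1)D+(M+3)(F+1)\big]\le L(G+D)-KD+2L(F+1).\tag{2}$$

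**The reward bounds faults and short pieces.** Let $Z$ be the number of epochs with zero reward. An arm leaves the broken state only through a zero-reward activation or a reset. So there are at most $Z+W+N$ breaks, and

$$F\le2Z+2W+N.$$

Let $\Delta$ be $vT$ minus the total reward. The total reward is at most $T-Z-(G+D)/8$. Using (2),

$$\Delta\ge Z+\frac{G+D}8-\frac T{8L}\ge\frac F4+\frac D{8M}-W-N.$$

Writing $Y=D+2F$, we obtain

$$0\le Y\le8M(\Delta+W+N),\qquad T-LG\le L(Y+2).\tag{3}$$

**The quotas bound unsorted rounds.** Put

$$\Phi=\sum_n b(n)\Big(T\alpha_n-\sum_{t\le T}a_n(t)\Big),\qquad \Lambda=\sum_j b(j)(j+1)=M\sum_n b(n)\alpha_n .$$

Give each activation of arm $n$ the weight $b(n)\in[0,N]$. A round has weight $K\sum_j b(n_j)(j+1)$. This equals $K\Lambda$ if the round is sorted. Otherwise it is at most $K(\Lambda-1)$, by the rearrangement inequality and integrality.

The rounds use $LG\le T$ activations, so at most $T-LG$ activations lie outside them. Also $T\sum_n b(n)\alpha_n=T\Lambda/M\ge K\Lambda G$. Therefore

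$$\Phi\ge KU-N(T-LG).$$

Together with (3), this gives

$$F+D+U\le\frac\Phi K+2NM(Y+2)\le\frac\Phi K+16NM^2(\Delta+W+N+1).\tag{4}$$

**A doomed game forces irregular epochs.** Call an epoch *irregular* if it is a fault, or if it completes a short piece or an unsorted round. There are $F+D+U$ such epochs. We claim that every window of $(R+2)L$ consecutive epochs contains one with probability at least $p$.

Let $\tau$ be the first epoch of the window that completes a close move begun in the window. Let $\mathcal E$ be the event that $\tau$ exists and that the next $RM$ tiles form $R$ sorted rounds, with no fault from the start of the window until they end.

Suppose the window has no irregular epoch. By Lemma 5 it contains at least $(R+2)M-3>(R+1)M$ whole tiles. By Lemma 4, one of the first $M$ is a close move, and $R$ further pieces end with close moves inside the window. These pieces must be sorted rounds, so $\mathcal E$ occurs. It remains to show that $\Pr(\mathcal E)\le1-p$.

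Condition on the history up to and including the actions at $\tau$. Start the game from the control and symbols left by this close move, using a blank for any broken arm. The player privately simulates the policy and the arms.

By Lemma 4, she knows in advance which tiles must be retire or close moves if $\mathcal E$ is to occur. When such a tile is about to draw its coin, she names its arm as her next cell and uses the game's coin in the simulation. When the tile is completed, she plays the corresponding pair. A tile draws its coin only after the action that completes the preceding tile, so these steps occur in the order required by the game. If the simulation becomes inconsistent with $\mathcal E$, she continues arbitrarily.

The game's coins are fresh fair bits, so $\mathcal E$ has its true conditional probability in the simulation. On $\mathcal E$ the player survives $R$ passes. This proves the claim. Summing over disjoint windows gives

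$$\mathbb E(F+D+U)\ge\frac{pT}{(R+2)L}-1.\tag{5}$$

**Total reward.** Since $b(n)=0$ on $I_0$, definition (1) gives

$$\mathbb E\Phi\le N^2\max_n\big(\Delta_T^{n,F}\big)^++\zeta NT .$$

Take expectations in (4), apply (5), and divide by $16NM^2$. Using $M\le N^2$ and $\zeta=2KMN\varepsilon$, we get

$$\mathbb E\Delta\ge(g-2N\varepsilon)T-\max_n\big(\Delta_T^{n,F}\big)^+-N-2 .$$

Since $2N\varepsilon\le g/4$, this is the stated inequality. For a fair policy, $(\Delta_T^{n,F})^+=o(T)$, which gives the bound on $V(\eta)$. ∎

## Appendix E. Proof of Lemma 3

### E.1 Verifiers

A *verifier* is a Turing machine with coin-tossing steps and choice steps. The choices are made by a prover who has seen all previous coins. On a yes-input, some prover makes the verifier accept with probability 1. On a no-input, it rejects with probability at least $1/2$ against every prover. We use two published results, both with perfect completeness and public coins as just described.

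- Every language in P has a verifier using logarithmic work space and polynomial time (Goldwasser, Kalai and Rothblum 2015).
- The set of true quantified Boolean formulas has a polynomial-time verifier (Shamir 1992).

The language $\mathcal L$ is decidable in time $2^{O(\nu)}$ on words of length $\nu$. Pad its words to length $2^{O(\nu)}$ and apply the first result, representing the input head by a binary counter. This gives a verifier for $\mathcal L$ with space $O(\nu)$ and time $2^{O(\nu)}$. After enlarging the alphabet, it has a single tape of $\nu$ squares.

### E.2 Basic Routines

The symbols of our programs have a constant number of tracks, so a cell can carry several independent flags. Write $N=JN'$. The last $N'$ cells, which lie outside $I_0$, form the *work area*.

**Finding the work area.** The first pass erases all tracks used by the routines and puts a token on every $J$-th visited cell. The program then alternates two passes. The first removes one token, if there is one. In that case the second marks the first $J-1$ unmarked cells it visits.

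Since $I_0$ is always visited first and has size $(J-1)N'$, exactly its cells become marked. This takes at most $2N'+2$ passes. The other routines skip these cells.

**Reading a bit.** Encode a bit by three consecutive cells, split into two blocks. The block sizes are $(2,1)$ for the bit 0 and $(1,2)$ for the bit 1. Each such *triple* occupies the same three steps of every pass.

In one pass, the program flags the second visited cell of each triple. In the next, it reads 0 if that cell is visited first, and 1 if it is visited third. If it is visited second, the player is stuck. The flagged cell belongs to the block of size two. So the player can always make the program read the true bit, and can never make it read the other bit.

**Using triples as a tape.** A triple stores a tape symbol in one cell, with the other two empty. While visiting the triple, the program collects the symbol and empties the cells. It writes the new symbol in the third visited cell. Triples therefore behave as tape squares in a fixed order.

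One step of a verifier takes $O(1)$ passes. For a left move, the player must announce the square just before the head, and is stuck unless she does so correctly. The verifier's coin is the first coin of a pass, and its choices are made by the player. If it rejects, the player is stuck. If it accepts, the program makes idle passes.

We call the combination of these routines the *inner program*. Its behavior from the initial control does not depend on the previous contents of the cells.

### E.3 The Three Programs

**Row (i).** The work area consists of $\nu$ triples encoding $y$. The inner program reads $y$ and runs the verifier for $\mathcal L$. It is stuck or reaches a decision within $R_0=2^{C_0N}$ passes, for a constant integer $C_0$.

After every inner pass, insert a *lottery* of $C_0$ passes that only observe the coins. If all $C_0N$ coins equal 1, the inner control returns to its initial value. On a yes-input the game is safe, since the player can restart the honest prover each time.

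Now take a no-input and an arbitrary starting configuration. Unless the player is stuck first, a fresh lottery begins within $C_0+1$ passes. The probability that it causes a restart, and that the next $R_0$ lotteries do not, is

$$R_0^{-1}(1-R_0^{-1})^{R_0}\ge\frac1{4R_0}.$$

This event is independent of the verifier's coins. Given the event, the player is stuck with probability at least $1/2$. The game is therefore $\big((C_0+1)(R_0+2),\,1/(8R_0)\big)$-doomed. Row (i) follows for a large enough $C$.

**Row (ii).** Let $m$ be the integer with binary expansion $1w$, so that $2^\ell\le m<2^{\ell+1}$. The work area consists of $k+1$ triples encoding $1^k0$, followed by $k$ blocks of $m$ cells each. There are $3k+3$ blocks in all. The program reads triples until it finds the 0, and marks all later cells as *bulk* cells. It keeps pointers in $\{1,\dots,k\}$ on the triples.

A *register* is the number of bulk cells carrying a given flag. One pass can increment it, decrement it or test it for zero, whatever the visiting order. The program computes $m$ by filling a register with $km$ and counting how often it can subtract $k$. Each subtraction walks a pointer along the triples.

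To *select* bulk block $i$, the program clears a track. It then flags the first unflagged bulk cell in each of $(i-1)m$ passes. Blocks are visited in order, so exactly the first $i-1$ bulk blocks are now flagged. The next $m$ such passes flag exactly block $i$, and they give its cells an additional mark.

Restricting the register operations to the selected block lets each block store a constant number of integers in $[0,m]$. These can be copied to and from registers. By halving and doubling, a constant number of registers suffices to read or change any specified bit of an integer below $2^\ell$.

The bulk cells thus provide a tape of $k\ell$ squares over any fixed alphabet, at a cost of $\mathrm{poly}(N)$ passes per step. The head position consists of a pointer and a register. The program extracts $w$ from $m$, writes $w0^{(k-1)\ell}$ on this tape, and runs the verifier for $\mathcal L$.

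Since $k\ell\le N$, this takes at most $2^{C_0N}$ passes, for a constant $C_0$ independent of $k$. Add lotteries as in row (i). The program does not depend on $k$.

**Row (iii).** The triples encode a self-delimiting description of the formula, followed by padding that serves as blank tape. The inner program runs a one-tape version of the polynomial-time verifier. Since $J\ge4$, polynomially much padding ensures that it finishes within $N$ passes.

Replace the lotteries by a clock on a separate track. Each inner pass flags the first unflagged cell it visits. If an inner pass flags no cell, an extra pass clears this track and restores the initial inner control.

From any configuration, a restart is completed within $N+3$ passes, unless the player is stuck first. At least $N$ inner passes follow before the next restart. The game is therefore safe for true formulas and $(3N,1/2)$-doomed for false ones. ∎

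## Appendix F. Proofs of Theorems 2–4

Choose an integer $J\ge\max(4,4/\lambda)$, and use the partitions of Lemma 3 with the quotas (1). There are $N/J$ arms outside $I_0$, each with quota at most $(N+1)/M\le2/N$. The quotas in $I_0$ sum to at most $N/M\le2/J$. Hence $\sum_n\eta_n\le4/J\le\lambda$.

By Lemmas 1 and 2, the threshold $v-g/2$ separates yes-inputs from no-inputs. For Theorems 2 and 3 we take $\varepsilon=0$, or $\varepsilon=g/(8LN)$ in the unichain version. Every number has $O(N)$ bits. The reductions run in time polynomial in $N$, with a degree that does not depend on $d$.

The definition of $\mathcal L$ has the following immediate consequence.

> $(*)$ No machine correctly decides whether $y\in\mathcal L$ within $2^{|y|}$ steps on a word $y$ that begins with that machine's own code.

**Proof of Theorem 2.** Membership in EXPTIME follows from Theorem 1(a), since $(1+N/d)^d\le e^N$.

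The language $\mathcal L$ is EXPTIME-hard. Indeed, let $\mathcal L'$ be in EXPTIME. Take a machine that removes a leading machine code and a trailing $10^j$ from its input, and accepts exactly when the remaining word $z$ is not in $\mathcal L'$. For polynomially large $j$, this machine's code followed by $z10^j$ belongs to $\mathcal L$ exactly when $z\in\mathcal L'$. Row (i) now gives EXPTIME-hardness of both versions of Fair-Value.

Suppose an algorithm ran in time $O(2^{N/(4J)})$. Composed with the reduction, it would decide $\mathcal L$ in time $O(2^{3\nu/4})$. This contradicts $(*)$ for large $\nu$.

Finally, let $\varepsilon=0$. Inequality (3) holds on every trajectory, whether or not the game is doomed, and gives $\Delta\ge-N$. Hence $V(0)\le v$. Since $0^\nu\in\mathcal L$, Lemma 1 supplies a policy with reward $v$ for the same $N$ arms, so $V(0)=v$. By Lemmas 1 and 2, $V(\eta)=V(0)$ exactly when $y\in\mathcal L$. ∎

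**Proof of Theorem 3.** Put $k=\lfloor d/3\rfloor-1$, so that row (ii) has at most $d$ blocks. Choose $d_0$ so that, for $d\ge d_0$, the number $d/4$ is at most $k-1$ and exceeds the degree of the reduction's running time.

Suppose an algorithm ran in time $O(N^{d/4})$. Composed with the reduction, it would decide whether $y=w0^{(k-1)\ell}$ belongs to $\mathcal L$ in time $O(2^{(k-1)\ell})$. For large $\ell$ this is less than $2^{k\ell}=2^{|y|}$. Choosing $w$ to begin with the code of the composed machine contradicts $(*)$. ∎

**Proof of Theorem 4.** In row (iii) we have $g=\Theta(N^{-8})$ and $g/(8LN)=\Theta(N^{-11})$. By padding, we may assume that $N$ is large. Then $\varepsilon=N^{-12}$ is admissible, and the gap $g/2$ between Lemmas 1 and 2 exceeds $2N^{-9}$. This proves part (a).

For part (b), choose $T=\mathrm{poly}(N)$ so large that the assumed regret bound plus $N+2$ is at most $gT/8$. If the formula is true, Lemma 1 shows that the algorithm's expected reward per epoch is at least $v-3g/8$. If it is false, Lemma 2 bounds this reward by $v-5g/8$.

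The average reward of a run lies in $[0,1]$. By Hoeffding's inequality, $O(g^{-2})$ independent simulations distinguish the two cases with bounded error. This decides a PSPACE-complete problem in randomized polynomial time. ∎
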